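# Exponential Sample Complexity of Greedy Equivalence Search in Sparse Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search (GES) learns a directed acyclic graph by inserting, and then deleting, the edges that most improve a penalized likelihood. It is known to be consistent when the number of variables $p$ is fixed. This paper proves that it can need more than $2^p$ observations on Gaussian models that the PC algorithm learns from $O(\log p)$ observations. The models have bounded degree and bounded eigenvalues, and their edges and orientations have constant strength. The bound covers all penalties above a constant multiple of $\log p/n$, and it persists when GES is given a turning phase and iterated to convergence. On another bounded-degree family, the population forward phase builds a graph with $\Omega(p^2)$ edges, and GES is inconsistent in high dimensions under every penalty.

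**Keywords:** greedy equivalence search, structure learning, high-dimensional models, sample complexity

## 1. Introduction

Greedy equivalence search is a score-based method for learning the Markov equivalence class of a directed acyclic graph (DAG). A forward phase inserts edges while the score improves, and a backward phase then deletes edges while the score improves. The method is due to Meek [11], and Chickering [2] proved that it recovers a faithful model when $p$ is fixed and the sample size $n$ tends to infinity. This paper studies how large $n$ must be when the true graph is sparse.

The natural benchmark is the PC algorithm [14], which Kalisch and Bühlmann [8] showed to be consistent in high dimensions. On a bounded-degree graph, PC needs only $O(\log p)$ observations, provided that each edge and each local orientation carries a signal of constant size. The question is whether GES has a comparable guarantee, or at least one that is polynomial in $p$.

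The closest earlier analysis is that of Nandy, Hauser and Maathuis [12]. They prove high-dimensional consistency of GES under strong faithfulness and a further hypothesis, their Assumption (A5), which bounds the degree of the graph built by the oracle forward phase. This hypothesis concerns the behavior of the algorithm. They verify it for forests and support it by simulation. Results for the global optimum of the score [16] and for degree-restricted searches [18] assume that minimal independence maps under other orderings are sparse and have strong edges. Uhler et al. [15] show that strong faithfulness is very restrictive, but the failure of a sufficient condition does not imply that GES fails.

This paper answers the question in the negative. Theorem 1 gives models of maximum degree five on which PC succeeds with $O(\log p)$ observations and GES still fails with $2^p$. Every edge weight may vary in an interval whose length does not depend on $p$, so the failure does not come from finely tuned cancellations. Theorem 2 gives the same separation for the iterated search with turning of Hauser and Bühlmann [6]. Theorem 3 shows that bounded degree does not imply (A5): the oracle forward phase can insert a constant fraction of all possible edges.

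The proofs start from the classical suppressor effect in regression. If a variable depends on a contrast between two correlated causes, the best single insertion points from the effect to a cause. An isolated mistake of this kind is repaired by a few more insertions. When mistakes are arranged around a long cycle, acyclicity prevents a local repair. The search must then insert an edge between distant variables, whose partial correlation is exponentially small.

Several variants of GES were designed to guard against unnecessary insertions or their cost. Selective GES [4] limits the number of score evaluations, statistically efficient GES [3] limits the size of conditioning sets, and less greedy search [5] changes the insertion rule. The lower bounds here do not cover methods that change the insertion rule. They do show that the dense intermediate graphs which motivate this work arise from bounded-degree models.

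## 2. Framework

The data are $n$ independent draws of $X\sim N(0,\Sigma)$ in $\mathbb R^p$, with sample second-moment matrix $\hat\Sigma$. The distribution is Markov with respect to a DAG $G$. It is *faithful* if all its conditional independences are d-separations in $G$. Almost every choice of edge weights gives a faithful distribution [14, 15]. Population and sample partial correlations are written $\rho_{ij|S}$ and $\hat\rho_{ij|S}$, always with $i,j\notin S$.

A triple $i-l-j$ is *unshielded* if $i$ and $j$ are not adjacent, and it is a *v-structure* if also $i\to l\leftarrow j$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [17]. An edge $i\to j$ is *covered* if $\mathrm{Pa}(j)=\mathrm{Pa}(i)\cup\{i\}$. Two DAGs are equivalent exactly when they are connected by reversals of covered edges [1].

For a penalty $\lambda\ge0$, the score to be minimized is
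$$
\frac12\sum_{j=1}^p\log\hat\sigma^2_{j|\mathrm{Pa}_H(j)}+\lambda\,|E(H)|,
$$
where $\hat\sigma^2_{j|S}$ is the residual variance computed from $\hat\Sigma$. The score is constant on equivalence classes. It is finite only when every node has fewer than $n$ parents, and the search is confined to such DAGs. A *move* inserts, deletes or reverses one edge in some DAG of the current class, keeping the graph acyclic. Ties may be broken arbitrarily.

> **Algorithm 1: Greedy Equivalence Search**
>
> **Initialize.** Start from the empty graph.
>
> **Forward.** While some insertion lowers the score, make the best insertion.
>
> **Backward.** While some deletion lowers the score, make the best deletion.

*Iterated GES* adds a third phase, called turning, which does the same with reversals. It repeats the three phases until no move lowers the score [6].

Set $\tau=(1-e^{-2\lambda})^{1/2}$. The *value* of inserting or deleting $i\to j$ is $|\hat\rho_{ij|S}|$ with $S=\mathrm{Pa}(j)\setminus\{i\}$. An insertion changes the score by $\frac12\log(1-\hat\rho_{ij|S}^2)+\lambda$. It therefore lowers the score exactly when its value exceeds $\tau$, and the best insertion has the largest value. A deletion lowers the score exactly when its value is below $\tau$. Reversing $i\to j$ lowers the score exactly when
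$$
|\hat\rho_{ij|\mathrm{Pa}(i)}|>|\hat\rho_{ij|\mathrm{Pa}(j)\setminus\{i\}}|. \tag{2.1}
$$

Write $D\le H$ if every d-separation in $H$ holds in $D$. Three elementary facts are used.

**(F1)** Insertions move the class upward in this order, and deletions move it downward.

**(F2)** Inserting $i\to j$ when $j$ has parent set $S$ removes the v-structures with endpoints $i,j$. It creates $i\to j\leftarrow l$ for each $l\in S$ not adjacent to $i$. The new class is thus determined by the old class, the edge and $S$.

**(F3)** Let $D\le H$, and let $i$ precede $j$ in a topological order of $H$. Suppose $D$ has a path between $i$ and $j$ whose colliders all precede $j$ and whose non-colliders all follow $j$. Then $i\to j$ is an edge of $H$.

For (F3), the path is open given the predecessors of $j$ other than $i$. That set would d-separate $i$ from $j$ in $H$ if the edge were absent.

## 3. Analysis of Greedy Equivalence Search

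The hard models satisfy the following conditions, with constants $d$ and $c>0$ that do not depend on $p$.

**Condition 1** [*Sparsity and Eigenvalues*]. The maximum degree of $G$ is at most $d$, and the eigenvalues of $\Sigma$ lie in $[1/5,3]$.

**Condition 2** [*Strong Edges and Orientations*]. The bound $|\rho_{ij|S}|\ge c$ holds in each of these cases:

- $i$ and $j$ are adjacent in $G$;
- $i\to l\leftarrow j$ is a v-structure and $l\in S$;
- $i-l-j$ is an unshielded triple that is not a v-structure, and $l\notin S$.

Below, PC declares an independence when $|\hat\rho_{ij|S}|\le c/2$.

**Theorem 1.** *There are absolute constants $\delta,c,C>0$ with the following property. For every $p\ge28$ divisible by four, there is a DAG $G$ on $p$ nodes, with an interval of length at least $\delta^2$ assigned to each edge. Every linear model on $G$ with standard normal errors and weights in these intervals satisfies Conditions 1 and 2 with $d=5$. If*
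$$
C\log p\le n\le 2^p,
$$
*then, with probability at least $1-1/p$, PC returns the class of $G$, while GES returns a different class for every $\lambda\ge C\log p/n$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $p=6m+8$ with $m\ge6$, there is a faithful model satisfying Conditions 1 and 2 with $d=4$. If $C\log p\le n\le2^p$, then, with probability at least $1-1/p$, PC returns the class of $G$, while both GES and iterated GES return a different class for every $\lambda\ge C\log p/n$.*

Condition 2 is a quantitative form of the adjacency and orientation faithfulness of Ramsey, Zhang and Spirtes [13]. It is weaker than strong faithfulness, because it allows correlations to decay along long paths, as they do in these models.

The failure is simultaneous over the stated penalties, so $\lambda$ may be chosen from the data. Penalties of at least this order are the ones used in high-dimensional theory [12, 16]. The range includes BIC, for which $\lambda=\log n/(2n)$, once $n\ge p^{2C}$.

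The last theorem concerns $p>n$. It allows every penalty and adds a condition on the model.

**Condition 3** [*Strong Faithfulness of Order $K$*]. If $|S|\le K$ and $S$ does not d-separate $i$ and $j$ in $G$, then $|\rho_{ij|S}|\ge c$.

**Theorem 3.** *There is an absolute constant $d$ such that, for every $K$, there are $c,C>0$ and faithful models for infinitely many $p$ that satisfy Conditions 1–3 and have the following properties.*

*(a) Run on $\Sigma$ with $\lambda=0$, the forward phase ends in a class whose DAGs have at least $p^2/1152$ edges and a node with at least $p/48$ parents.*

*(b) If $C\log p\le n\le p/48$, then, with probability at least $1-1/p$, PC returns the class of $G$, while GES returns a different class for every $\lambda\ge0$.*

The only insertions prescribed by the proofs of Theorems 1 and 3(b) join pairs that are adjacent in $G$. These two results therefore also hold for the adaptively restricted GES of [12], whenever its restriction graph contains the true skeleton.

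## 4. Proof of Theorem 1

The proof has six steps. Steps 1–3 give estimates that are shared by all three theorems. Step 4 builds a model from an arbitrary DAG $F$, and Step 5 shows that the forward phase begins by reversing $F$. Step 6 takes $F$ to be a cycle.

Constants in $O(\cdot)$ may depend on the degree bound and on $K$, but not on $p$, $n$, $\delta$ or the conditioning set. First $\delta$ is fixed sufficiently small, then $c$, and finally $C$ is taken sufficiently large.

### Step 1

This step expands partial correlations in a weakly coupled model. The expansion is a block form of the walk-sums of [10].

Partition the variables into *sites* of size at most four. A *link* $e$ from site $s$ to site $t$ has a strength $\delta_e\in[\delta^5,\delta]$, a vector $b_e$ attached at $s$, and a vector $f_e$ attached at $t$. The entries of these vectors are at most $4$ in absolute value. Ignoring directions, the links form a simple graph of bounded degree, called the *site graph*. The model is
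$$
X_t=\sum_{e:\,s\to t}\delta_eV_tf_eb_e^\top X_s+\xi_t, \tag{4.1}
$$
where the $\xi_t\sim N(0,V_t)$ are independent and each $V_t$ has eigenvalues in $[0.24,2.7]$.

Write (4.1) as $X=BX+\xi$, and let $V$ be block diagonal with blocks $V_t$. Then $\Sigma^{-1}=V^{-1}-N$, where
$$
N=V^{-1}B+B^\top V^{-1}-B^\top V^{-1}B.
$$
Each link contributes to $N$ the block $\delta_ef_eb_e^\top$ and its transpose. Each ordered pair of links $e,e'$ into the same site $t$, possibly equal, contributes $-\delta_e\delta_{e'}(f_e^\top V_tf_{e'})\,b_eb_{e'}^\top$.

Fix $S$, and let $\Gamma=\mathrm{Cov}(\xi\mid\xi_S)$, which is block diagonal with blocks $\Gamma_t$. A conditional covariance is the inverse of the principal submatrix of the precision matrix on the complement of $S$. Hence
$$
\mathrm{Cov}(X\mid X_S)=\sum_{h\ge0}(\Gamma N)^h\Gamma.
$$
The series converges because $\|\Gamma N\|_\infty=O(\delta)$, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

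Expand $N$ into its blocks. Each term of entry $(i,j)$ then corresponds to a walk from the site of $i$ to the site of $j$. At most $O(1)^\ell$ terms have a walk of length $\ell$. Each is bounded by $O(1)^{\ell+1}$ times the product of the $\ell$ strengths. This has three consequences.

**(E1)** $\|\mathrm{Cov}(X\mid X_S)-\Gamma\|_\infty=O(\delta)$. In particular, the eigenvalues of $\Sigma$ lie in $[1/5,3]$, and $\|(\Sigma_{TT})^{-1}\|_\infty=O(1)$ for all sets $T$.

**(E2)** If the sites of $i$ and $j$ are at distance $k\ge1$, then $|\rho_{ij|S}|\le16^{-k}$. If every path between these sites has product of strengths at most $\delta^\alpha$, with $\alpha\le3$, then $\rho_{ij|S}=O(\delta^\alpha)$.

**(E3)** Suppose the distance $k\ge1$ is bounded and the site graph has girth greater than $6k$. Let $\delta_1,\dots,\delta_k$ be the strengths on the unique shortest path. Then
$$
\mathrm{Cov}(X_i,X_j\mid X_S)=\delta_1\cdots\delta_k\,(\kappa+O(\delta)),
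$$
where $\kappa$ is a product of one factor for each site on the path. Let $g,g'$ denote the vectors attached at a site by the links of the path. The end sites contribute $(\Gamma_sg)_i$ and $(\Gamma_tg)_j$. An interior site $t$ contributes $g^\top(\Gamma_t-V_t)g'$ if both links point into it, and $g^\top\Gamma_tg'$ otherwise.

To verify (E3), note that the terms of length $k$ sum to $\delta_1\cdots\delta_k\kappa$. A site into which both links point is crossed either by two one-link blocks or by one two-link block, which gives $\Gamma_t-V_t$. Longer walks that use every link of the path contribute $O(\delta\,\delta_1\cdots\delta_k)$. By the girth assumption, all other walks have length greater than $5k$. They contribute $O(\delta^{5k+1})$, which is no larger in order.

### Step 2

This step controls sampling error. Let $\eta=(\log p/n)^{1/2}$. By Bernstein's inequality and a union bound, with probability at least $1-1/p$ all entries of $\hat\Sigma-\Sigma$ are $O(\eta)$. The rest of each proof is deterministic on this event.

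Let $T=S\cup\{i,j\}$ with $|S|\le\eta^{-1/2}$. Then $\|\hat\Sigma_{TT}-\Sigma_{TT}\|_\infty=O(\eta^{1/2})$, so (E1) gives $\|(\hat\Sigma_{TT})^{-1}\|_\infty=O(1)$ when $C$ is large. The identity
$$
(\hat\Sigma_{TT})^{-1}-(\Sigma_{TT})^{-1}=(\Sigma_{TT})^{-1}(\Sigma_{TT}-\hat\Sigma_{TT})(\hat\Sigma_{TT})^{-1}
$$
shows that the two inverses differ by $O(\eta)$ in each entry. Therefore
$$
\hat\rho_{ij|S}=\rho_{ij|S}+O(\eta)\qquad\text{whenever }|S|\le\eta^{-1/2}. \tag{4.2}
$$
Taking $C$ large makes $\eta$ smaller than any prescribed constant. If $\lambda\ge C\log p/n$, it does the same for $\eta/\tau$.

The claims about PC follow once Conditions 1 and 2 are verified. For $|S|\le d$, the error in (4.2) is below $c/2$. No true edge is removed, and every other edge is removed by level $d$, since the parents of one endpoint separate the pair. The skeleton search then stops. By Condition 2, the recorded separating set of an unshielded triple omits the middle node exactly when the triple is a v-structure.

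### Step 3

This step shows that the search inserts only short edges. Suppose that the site graph is a disjoint union of cycles and that $\lambda\ge C\log p/n$. Put $r=\log_{16}(2/\tau)$.

*Along any sequence of score-lowering moves from the empty graph, every edge joins sites at distance at most $r$.*

Indeed, suppose this holds for the current graph. Then all parent sets have size at most $4(2r+1)$, which is at most $\eta^{-1/2}$ because $\tau\ge\eta$ and $\eta$ is small. By (E2) and (4.2), an insertion between sites at distance greater than $r$ has value at most $\tau/2+O(\eta)<\tau$. Deletions and reversals create no adjacencies, so the claim follows by induction.

If $n\le2^p$, then $\tau\ge2\eta\ge2^{1-p/2}$, and so
$$
r\le p/8. \tag{4.3}
$$

### Step 4

Let $F$ be a bounded-degree DAG whose skeleton has girth greater than $12$. Its *lift* $G$ has a site $(x_t,a_t)$ for each node $t$ of $F$, with
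$$
x_t=\sum_{s\to t\text{ in }F}(\beta_{st}x_s+\gamma_{st}a_s)+\varepsilon_t,\qquad a_t=\omega_tx_t+\varepsilon_t'.
$$
The errors are independent standard normals. The weights are any numbers with
$$
|\beta_{st}-3\delta|\le\delta^2,\qquad|\gamma_{st}+\delta|\le\delta^2,\qquad|\omega_t-1|\le\delta.
$$
This is a model of the form (4.1). All strengths equal $\delta$, and $f=(1,0)^\top$. Up to $O(\delta)$, $b=(3,-1)^\top$ and $V_t=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. The factors in (E3) are as follows, again up to $O(\delta)$.

| Part of the site in $S$ | $\operatorname{diag}\Gamma_t$ | $\Gamma_tf$ | $\Gamma_tb$ | $f^\top(\Gamma_t-V_t)f$ | $f^\top\Gamma_tb$ | $b^\top\Gamma_tb$ |
|---|---|---|---|---|---|---|
| neither | $(1,2)$ | $(1,1)$ | $(2,1)$ | $0$ | $2$ | $5$ |
| $a_t$ | $(\frac12,0)$ | $(\frac12,0)$ | $(\frac32,0)$ | $-\frac12$ | $\frac32$ | $\frac92$ |
| $x_t$ | $(0,1)$ | $(0,0)$ | $(0,-1)$ | $-1$ | $0$ | $1$ |
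| both | $(0,0)$ | $(0,0)$ | $(0,0)$ | $-1$ | $0$ | $0$ |

For a variable outside $S$, the only end factor that vanishes is $(\Gamma_tf)_{a_t}$ with $x_t\in S$. Adjacent variables in different sites therefore have partial correlations of order exactly $\delta$. Within a site, the partial correlation is $2^{-1/2}+O(\delta)$.

There are four kinds of unshielded triple. In each case required by Condition 2, $\kappa$ is bounded away from zero:

- For $i\to x_t\to a_t$ with $x_t\notin S$, the end factor at $a_t$ is $1$.
- For $i\to x_t\leftarrow j$ with $x_t\in S$, the interior factor is $-1$.
- For $i\to x_t\to x_{t'}$ with $x_t\notin S$, it is $2$ or $3/2$.
- For $x_t\leftarrow l\to x_{t'}$ with $l\notin S$, it is $5$, $9/2$ or $1$.

Thus Conditions 1 and 2 hold, with $c$ a constant multiple of $\delta^2$.

### Step 5

For a set $A$ of edges of $F$, let $H_A$ be the DAG containing $a_s\to x_s$ for every $s$, and $x_t\to x_s$ for every edge $s\to t$ in $A$. Let $H^{\rm rev}$ be $H_A$ when $A$ contains all edges of $F$. This step shows that the forward phase passes through the class of $H^{\rm rev}$, unless it stops earlier.

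Insertions within a site have value near $2^{-1/2}$, and all others have value $O(\delta)$. The search therefore first reaches the class of $H_\varnothing$.

Suppose the current class is that of $H_A$, and some edge of $F$ is not in $A$. Insertions between sites that are not linked have population value $O(\delta^2)$. Across a link $s\to t$, the table gives the population value $\delta\phi\psi+O(\delta^2)$, where $\phi$ is determined by the endpoint in $s$ and $\psi$ by the endpoint in $t$:

| Endpoint | $x$, with $a\notin S$ | $x$, with $a\in S$ | $a$, with $x\notin S$ | $a$, with $x\in S$ |
|---|---|---|---|---|
| $\phi$ | $2$ | $3/\sqrt2$ | $1/\sqrt2$ | $1$ |
| $\psi$ | $1$ | $1/\sqrt2$ | $1/\sqrt2$ | $0$ |

The largest product is $3/\sqrt2$, and all other products are at most $2$. The largest is available, by inserting $x_t\to x_s$ in $H_A$ for an edge $s\to t$ outside $A$. By (4.2), the chosen insertion therefore joins such a pair $x_s,x_t$ and has $a_s\in S$.

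The only neighbor of $a_s$ is $x_s$, so the inserted edge is $x_t\to x_s$. Every edge between two $x$-variables in $H_A$ belongs to a v-structure, so it has the same direction throughout the class. Hence $S$ is the parent set of $x_s$ in $H_A$. By (F2), the new class is that of $H_{A\cup\{s\to t\}}$, which completes the induction.

Let $\hat H$ be any DAG in the class where the forward phase ends. If GES returns the class of $G$, then $G\le\hat H$ by (F1). This forces $\hat H$ to contain the adjacencies $a_s-x_t$, which no $H_A$ contains. The search has therefore passed through $H^{\rm rev}$, and
$$
G\le\hat H\quad\text{and}\quad H^{\rm rev}\le\hat H. \tag{4.4}
$$
No restriction on $\lambda$ was used in this step.

### Step 6

Let $m=p/2$. Let $F$ consist of two directed paths of length $m/2$ from a common source to a common sink. Its skeleton is a cycle of length $m$, and its lift has maximum degree five. Suppose that GES returns the class of $G$, so that (4.4) holds.

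Fix a topological order of $\hat H$, and mark the sites in the order in which their $x$-variables appear. The marked sites divide the cycle into arcs. Let $t$ be the first site after whose marking all arcs have length at most $m/2$. It splits an arc of length greater than $m/2$, so one of the two new arcs has length in $(m/4,m/2]$. Let $s$ be the other end of that arc.

The source and the sink are at distance $m/2$, so they are not both interior to this arc. If the sink is not interior, the path of $x$-variables along the arc has no collider in $G$. If the source is not interior, it has no collider in $H^{\rm rev}$. All its interior variables follow $x_t$ in the order.

In either case, (4.4) and (F3) show that $x_s\to x_t$ is an edge of $\hat H$. Its sites are at distance greater than $m/4=p/8$, contradicting Step 3 and (4.3). This proves Theorem 1. $\square$

## 5. Proof of Theorems 2 and 3

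The proof of Theorem 2 takes five steps. Fact (F1) is no longer enough once the phases are repeated, so the search is followed until it reaches a local optimum. Step 1 defines the model, and Step 2 selects a component according to the penalty. Steps 3 and 4 follow the forward phase, and Step 5 treats all later moves. Theorem 3 is proved at the end of the section.

### Step 1

A *component* has the $3m+4$ variables $u,a,z$, $v_0,\dots,v_m$ and $Y_k=(y_k,y_k')^\top$ for $0\le k<m$. Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $3/5$. With $u\sim N(0,1)$, set
$$
v_0=\sigma_0u+\varepsilon_0,\qquad Y_k=\delta\,(1,\tfrac14)^\top v_k+\zeta_k,\qquad v_{k+1}=\delta^2\,(\tfrac14,1)R^{-1}Y_k+\varepsilon_{k+1},
$$
$$
a=\tfrac35u+\tfrac45\varepsilon_a,\qquad z=\tfrac{17}{80}u-\tfrac7{80}a+\tfrac15v_m+\sqrt{0.9295}\,\varepsilon_z .
$$
Here $\zeta_k\sim N(0,R)$, the $\varepsilon$'s are standard normal, and these variables and $u$ are independent. The DAG has the edges shown by these equations, together with $y_k\to y_k'$. Its maximum degree is four.

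The model consists of two independent components, one with $\sigma_0=\delta^3$ and one with $\sigma_0=\delta^{9/2}$. It has the form (4.1), with sites $\{v_k\}$ and $Y_k$ for $k<m$, and $Z=\{u,a,z,v_m\}$. The sites of a component form a cycle of length $2m+1>12$. The matrix $V_Z$ has unit diagonal, and its nonzero off-diagonal entries are
$$
(u,a):\ 0.6,\qquad(z,u):\ 0.16,\qquad(z,a):\ 0.04,\qquad(z,v_m):\ 0.2 .
$$

By (E3), the following absolute partial correlations hold up to a factor $1+O(\delta)$. When $v_m$ is an endpoint, there is a further factor $\Gamma_{v_mv_m}^{1/2}\in[0.97,1]$, which equals one if $z\notin S$.

| Pair | Neither variable of $Y_k$ in $S$ | Exactly one in $S$ |
|---|---|---|
| $v_k,\ y_k$ | $\delta$ | $\frac{17}{16}\delta$ |
| $v_k,\ y_k'$ | $\frac14\delta$ | $\frac7{16}\delta$ |
| $y_k',\ v_{k+1}$ | $\delta^2$ | $\frac{17}{16}\delta^2$ |
| $y_k,\ v_{k+1}$ | $\frac14\delta^2$ | $\frac7{16}\delta^2$ |
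| $v_k,\ v_{k+1}$ | $\frac{55}{256}\delta^3$ | $\frac{119}{256}\delta^3$ |

Under $V_Z$, the four adjacent pairs have absolute partial correlations at least $0.04$. The pairs $(u,v_m)$ and $(a,v_m)$ have absolute partial correlations at least $0.008$ when $z\in S$. The table covers the edges incident to $Y_k$ from other sites, and the unshielded triples centered in $Y_k$. The edges $y_k\to y_k'$ and $u\to v_0$ are covered by (E1) and (E3).

Every remaining unshielded triple is a non-collider centered at $u$ or at some $v_k$. When its center is outside $S$, its factors in (E3) are conditional variances or the nonzero factors of its two edges. Conditions 1 and 2 therefore hold.

A sufficiently small generic perturbation makes the model faithful. It preserves Conditions 1 and 2 after halving $c$. If it changes the entries of $\Sigma$ by at most $2^{-p}$, it is absorbed in the $O(\eta)$ sampling error of Section 4. It thus suffices to work with the unperturbed population quantities.

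Two further facts are needed.

**(M)** With $z$ removed, a component has no v-structures. Separation in its remaining skeleton therefore implies conditional independence. Also, $z$ is independent of all other variables given $u,a,v_m$.

**(D)** Suppose $i-j-l$ is a path in $G$, and $l$ is independent of $i$ given $S\cup\{j\}$. Then $\rho_{il|S}=\rho_{ij|S}\rho_{jl|S}$, so
$$
\rho_{ij|S\cup\{l\}}^2=\rho_{ij|S}^2\,\frac{1-\rho_{jl|S}^2}{1-\rho_{ij|S}^2\rho_{jl|S}^2}.
$$
By Conditions 1 and 2, adding $l$ to $S$ lowers $|\rho_{ij|S}|$ by at least a positive constant depending only on $\delta$.

### Step 2

Both algorithms end in a class from which no deletion lowers the score. If $\tau>\delta^4/5$, deleting $u\to v_0$ in the second component lowers the score of $G$, because its value is $O(\delta^{9/2})+O(\eta)$. So assume $\tau\le\delta^4/5$.

In either component, $\sigma_k:=|\mathrm{Cov}(u,v_k)|=\sigma_0(55\delta^3/256)^k$. Consider the intervals $[2\sigma_{k+1},\delta\sigma_k/5]$ for $0\le k\le m-3$. Those of the second component are $\delta^{3/2}$ times those of the first. For small $\delta$, the $k$th interval of the second component covers the gap between the $k$th and $(k+1)$th intervals of the first. Together they cover $[2^{-p/2},\delta^4/5]$, which contains $\tau$. Hence there is a component and an index $k_*\le m-3$ with
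$$
2\sigma_{k_*+1}\le\tau\le\delta\sigma_{k_*}/5. \tag{5.1}
$$

By Step 3 of Section 4, no edge ever joins the two components. The search therefore acts on them separately, and only the component in (5.1) is considered from now on.

Each comparison of population values below has a margin of at least $\tau$ times a positive constant depending only on $\delta$. By (4.2), the sample values compare in the same way when $C$ is large.

### Step 3

This step follows the forward phase through four stages, in decreasing order of value.

*Constant values.* The search inserts all edges $y_k-y_k'$, and five edges in $Z$. The values in $Z$, computed from $V_Z$ and rounded, are as follows.

| Insertion | $S$ | Value | Best alternative in $Z$ |
|---|---|---|---|
| $u-a$ | $\varnothing$ | $0.6000$ | $0.2000$ |
| $z-v_m$ | $\varnothing$ | $0.2000$ | $0.1701$ |
| $z\to u$ | $\{a\}$ | $0.1701$ | $0.1633$ |
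| $a\to z$ | $\{v_m\}$ | $0.0408$ | $0.0400$ |
| $v_m\to u$ | $\{a,z\}$ | $0.0353$ | $0$ |

The resulting v-structures are $a\to u\leftarrow v_m$ and $a\to z\leftarrow v_m$. In particular, the false edge $v_m\to u$ occurs in every DAG of the class. An insertion between $a$ and $v_m$ cannot condition on their common children $u,z$. By (M), its value is $O(\sigma_{m-1})$ throughout this step.

*Values of order $\delta$.* By Step 1 and (E2), the search next completes each triangle $\{v_k,y_k,y_k'\}$.

*Values near $\frac{17}{16}\delta^2$.* Under $V_Z$, every partial correlation involving $v_m$ is at most $0.204$ in absolute value. Insertions between $Y_{m-1}$ and $\{u,a,z\}$ therefore have value below $0.22\delta^2$, by (E3). Apart from these and the insertions between $Y_k$ and $v_{k+1}$, all remaining values are $O(\delta^3)$.

As long as some pair $y_k',v_{k+1}$ is nonadjacent, the best insertion is of the form $v_{k+1}\to y_k'$ with $y_k\in S$. By (D), $S=\{y_k\}$ is better than $S=\{y_k,v_k\}$. This move is available: orient each triangle by $y_k\to y_k'$ and $Y_k\to v_k$, and keep the earlier insertions of this stage. The search thus creates all the v-structures $v_{k+1}\to y_k'\leftarrow y_k$.

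*Values near $\frac14\delta^2$.* Consider a pair $y_k,v_{k+1}$ that is still nonadjacent. Their common child $y_k'$ cannot be in $S$. The triple $v_{k+1}\to y_k'-v_k$ is not a v-structure, so $y_k'\to v_k$, and then $y_k\to v_k$ by acyclicity. Thus $v_{k+1}\to y_k$ can be inserted only with $S=\varnothing$, and it is available in the orientation just described.

The opposite insertion has $S\subseteq Y_{k+1}$, or $S=\varnothing$ if $k=m-1$. By (D), a nonempty $S$ is worse. Each pair is therefore joined with $S=\varnothing$. By (F2), this removes the v-structure at $y_k'$ and creates none.

### Step 4

This step shows that the forward phase now joins $u$ to more and more distant variables. Call $\{v_0\},Y_0,\{v_1\},\dots,\{v_m\}$ the *layers*, and list their variables as
$$
w_1,w_2,w_3,w_4,\ldots=v_0,y_0,y_0',v_1,\ldots,v_m .
$$
For $0\le h\le3(k_*+1)$, let $\Phi=\{w_1,\dots,w_h\}$, and let $W$ be the rest of the list. Let $\mathscr H_h$ be the set of DAGs of the following form.

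- The skeleton is the one reached in Step 3, with edges added from $u$ to all of $\Phi$.
- Both $a$ and $v_m$ are parents of $u$ and of $z$. The edge $u-z$ has either direction.
- The parents of a variable in $\Phi$ are $u$ and its neighbors later in the list, except that $y_k-y_k'$ has either direction when both ends are in $\Phi$.
- The edges within $W$ have any acyclic orientation without v-structures.

These DAGs share their skeleton and v-structures. Their only covered edges are $u-z$, the edges $y_k-y_k'$ within $\Phi$, and edges within $W$. The set is thus closed under covered reversals, so it is an equivalence class. Step 3 ends in $\mathscr H_0$.

*Claim.* For $h<3(k_*+1)$, the best insertion from $\mathscr H_h$ is $u\to w_{h+1}$, with $S$ equal to the set of later neighbors of $w_{h+1}$.

This insertion is available when all edges in $W$ point backward in the list, and it leads to $\mathscr H_{h+1}$. To compare it with the others, let $M$ be the maximum of $|\rho_{ui|S}|$ over $i\in W$ and $S\subseteq W\setminus\{i\}$. Choose $k$ so that $w_{h+1}\in\{v_k,y_k,y_k'\}$. If $v_k\in S$, then $\rho_{ui|S}=0$. Otherwise (M) gives
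$$
|\rho_{ui|S}|=(1+O(\delta))\,\sigma_k\,|\rho_{v_ki|S}|, \tag{5.2}
$$
where the last factor is read as one for $i=v_k$. By (M) and Step 1, this factor is $O(\delta^3)$ for $v_{k+1}$ and all later variables. Hence, up to a factor $1+O(\delta)$,
$$
M=\sigma_k,\quad\tfrac{17}{16}\delta\sigma_k,\quad\tfrac14\delta\sigma_k\qquad\text{for }w_{h+1}=v_k,\ y_k,\ y_k'\text{ respectively}. \tag{5.3}
$$
The claimed insertion has value $(1-O(\delta))M$. Moreover, $|\rho_{ui|S}|>0.95M$ requires $i=w_{h+1}$, and also $y_k'\in S$ when $w_{h+1}=y_k$.

Next consider the parent set $S$ of a variable $j\in W$. It is a clique in $W$. Since $W$ has no v-structures, $S$ separates $j$ from its other non-descendants in the skeleton of $W$. The neighbors of $\Phi$ in $W$ form a clique, so these separations also hold in the skeleton used in (M).

Suppose $v_m$ is not a descendant of $j$. Then $S$ contains the whole next layer and, being a clique, nothing from the preceding layer. The absence of v-structures then makes all earlier layers descendants of $j$. If instead $v_m$ is a descendant of $j$, so is $u$. In both cases all of $\Phi$ descends from $j$, so no edge from $\Phi$ into $W$ can be inserted.

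The possible insertions $i\to j$ are as follows.

1. *$j\in\Phi$, or $i,j\in W$, or $i\in\Phi$ and $j=z$.* The population value is zero by (M). In the last case, acyclicity forces $u\in\mathrm{Pa}(z)$.
2. *$i=u$ and $j\in W$.* Acyclicity requires that $v_m$ is not a descendant of $j$. So $S$ consists of the next layer and possibly the other variable in the layer of $j$. Only the claimed insertion has value above $0.95M$.
3. *$i=z$ and $j\in W$.* Again $v_m$ is not a descendant of $j$, so $\mathrm{Cov}(v_m,j\mid S)=0$. Then $\mathrm{Cov}(z,j\mid S)=0.16\,\mathrm{Cov}(u,j\mid S)$, and the value is at most $0.2M$.
4. *An insertion between $a$ and $W$.* By (M), the value is at most $(0.6+O(\delta))M$.
5. *$i\in W$ and $j\in\{u,z\}$.* Here $S\supseteq\{a,v_m\}$. Since $z$ is independent of $i$ given $u,a,v_m$, the value is at most $|\rho_{iu|\{a,v_m\}}|$. Now $\mathrm{Cov}(u,i\mid a,v_m)=0.64\,\mathrm{Cov}(u,i)+O(\sigma_m)$ and $\mathrm{Var}(u\mid a,v_m)=0.64+O(\delta)$. Since $k_*\le m-3$, the value is at most $(0.8+O(\delta))M$.

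This proves the claim. The same list shows that no insertion has population value above $M$, including when $h=3(k_*+1)$. By (5.1) and (5.3), the forward phase stops exactly at that $h$. The last layer of $\Phi$ is then $Y_{k_*}$, and $W$ begins with $v:=v_{k_*+1}$.

### Step 5

In this class, every edge from $u$ to $\Phi$ has deletion value at least $(\frac14-O(\delta))\delta\sigma_{k_*}>\tau$, by (5.2). All other true edges have value at least a constant times $\delta^2$. Deleting $v_m\to u$ has value near $0.035$ for $S=\{a,z\}$, and $O(\sigma_m)$ for $S=\{a\}$. The backward phase therefore makes the latter deletion.

In the new class $\mathscr H^*$, the parents of $z$ are $u,a,v_m$, and the edge $u-a$ has either direction. The description of $\Phi$ and $W$ is unchanged, as inspection of the covered edges again shows. It remains to prove that no move from $\mathscr H^*$ lowers the score.

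*Deletions.* The bounds just given still apply.

*Insertions.* By (M), the population value is zero for insertions into $\Phi$ or $z$, and for insertions within $W$. It is also zero from $\Phi$ to $a$, since acyclicity then forces $S=\{u\}$. An insertion from $\Phi$ to $j\in W$ requires that $v$ is not a descendant of $j$. Then $S$ contains $v$ or separates $j$ from it, and the value is again zero. Insertions between $\{u,a\}$ and $W$ have value at most $|\rho_{uv}|\le(\frac12+O(\delta))\tau$. Insertions from $z$ to $W$ obey the same bound, by case 3 of Step 4.

*Reversals.* Covered reversals do not change the score. Consider any other reversal of $i\to j$ that preserves acyclicity.

1. *$i,j\in W$.* Every other parent of $j$ is adjacent to $i$, and must be a parent of $i$ for the reversal to be acyclic. The additional parents of $i$ are jointly independent of $j$ given $\mathrm{Pa}(j)$. By (D), inequality (2.1) fails.
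2. *$i,j\in\Phi$.* There are two cases. In the first, $i=v_{k+1}$ and $j$ is the topologically first variable of $Y_k$. In the second, $i$ is the topologically second variable of $Y_k$ and $j=v_k$. In both, $\mathrm{Pa}(i)$ is $\mathrm{Pa}(j)\setminus\{i\}$ together with the layer after $i$. By (M) and (D), inequality (2.1) fails.
3. *$j=z$.* For $i=v_m,u,a$, the left side of (2.1) is near $0.2000$, $0.1701$, $0.0709$ respectively. The right side is near $0.2031$, $0.1737$, $0.0724$. Again (2.1) fails.
4. *$i\in\{u,v\}$ and $j$ is the topologically first variable of $Y_{k_*}$.* Then $\mathrm{Pa}(j)=\{u,v\}$.

In the last case, Step 1 and (5.2) give
$$
|\rho_{uv|j}|-|\rho_{uv}|=\left(\tfrac{119-55}{256}+O(\delta)\right)\delta^3\sigma_{k_*}\ge\delta^2\tau .
$$
Hence $|\hat\rho_{uv|j}|>|\hat\rho_{uv}|$. Every positive definite $3\times3$ matrix satisfies
$$
\frac{1-\hat\rho_{uj|v}^2}{1-\hat\rho_{uj}^2}=\frac{1-\hat\rho_{vj|u}^2}{1-\hat\rho_{vj}^2}=\frac{1-\hat\rho_{uv|j}^2}{1-\hat\rho_{uv}^2}.
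$$
The common ratio is below one, so (2.1) fails when $i$ has no parents. Parents of $i$ only reduce its left side: by a factor $0.8+O(\delta)$ if $i=u$, and by (D) if $i=v$.

Thus the component stays in $\mathscr H^*$, which contains the false edge $u\to y_0$. This proves Theorem 2. $\square$

### Proof of Theorem 3

Lubotzky, Phillips and Sarnak [9] construct, for infinitely many $m$ divisible by four, $578$-regular bipartite graphs with sides $L$ and $R$ of size $m$. Their girth tends to infinity, and their nontrivial eigenvalues are at most $2\sqrt{577}$ in absolute value. By the expander mixing lemma [7], the number of edges between $A\subseteq L$ and $A'\subseteq R$ is at least
$$
578\,|A||A'|/m-2\sqrt{577\,|A||A'|}.
$$
Since $578/12>2\sqrt{577}$,
$$
A\text{ and }A'\text{ are joined by an edge whenever }|A|,|A'|\ge m/12. \tag{5.4}
$$

Take such a graph with girth greater than $6(2K+2)$, and direct all edges from $L$ to $R$ to obtain $F$. Let $G$ be its lift, with faithful weights in the intervals of Section 4. Then $p=4m$, and Conditions 1 and 2 hold with $d=1157$.

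To verify Condition 3, let $i$ and $j$ lie in different sites and be joined by a path that is open given $S$, with $|S|\le K$. Each collider on this path is some $x_t$ with $t\in R$, and $S$ meets its site. So there are at most $K$ colliders, and at most $2K+2$ edges between sites. The links used form a tree, which contains the shortest path between the sites of $i$ and $j$.

At an interior site of that shortest path in $R$, the open path has a collider, so $S$ meets the site. At an interior site in $L$, it has a non-collider, so $S$ does not contain the whole site. If an endpoint is $a_t$ with $t\in R$, then $x_t\notin S$. All factors in (E3) are therefore bounded away from zero, by the table in Step 4 of Section 4. This gives Condition 3 with $c$ depending only on $K$.

Now let $\hat H$ be any DAG satisfying (4.4), and order the sites as their $x$-variables appear in a topological order of $\hat H$. Suppose half of $R$ appears before half of $L$ does. The other case is symmetric, with $H^{\rm rev}$ in place of $G$. Let $R_1$ and $R_2$ be the first and second quarters of $R$. Let $L'$ consist of the sites of $L$ that follow all of $R_2$, so that $|L'|>m/2$.

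Some connected component $Q$ of the graph induced on $L'\cup R_1$ contains at least $m/12$ sites of $R_1$. Otherwise the components could be divided into two groups, each containing at least $m/12$ sites of $R_1$. One group would contain at least $m/4$ sites of $L'$, with no edge to the other group, contradicting (5.4).

By (5.4), fewer than $m/12$ sites of $L'$ lie outside $Q$. By (5.4) again, at least $m/6$ sites $t\in R_2$ have a neighbor in $Q\cap L'$. For each such $t$ and each $s\in Q\cap R_1$, there is a path in $G$ from $x_s$ to $x_t$ with colliders in $R_1$ and non-colliders in $L'$. Fact (F3) puts $x_s\to x_t$ in $\hat H$. Thus
$$
\text{at least }p/24\text{ nodes of }\hat H\text{ have at least }p/48\text{ parents each}. \tag{5.5}
$$

For part (a), the population forward phase with $\lambda=0$ stops only when $\rho_{ij|\mathrm{Pa}(j)}=0$ for every $j$ and every non-descendant $i\notin\mathrm{Pa}(j)$. The Gaussian distribution is then Markov with respect to $\hat H$, and faithfulness gives $G\le\hat H$. Step 5 of Section 4 gives (4.4), and (5.5) proves the claim.

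For part (b), success of GES would imply (4.4), and hence (5.5). This is impossible when $n\le p/48$, because the search visits only DAGs in which every node has fewer than $n$ parents. $\square$

## 6. Conclusion

This paper showed that bounded degree, bounded eigenvalues and strong local signals do not give GES polynomial sample complexity, although they give PC logarithmic sample complexity. Turning and iteration do not remove the obstruction. Sparsity of the true graph also does not keep the forward phase sparse.

The constants were not optimized. The exponential bounds assume $\lambda\ge C\log p/n$, and smaller penalties were treated only for two-phase GES with $n\le p/48$.
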